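# A Note on Thresholds for Sequence Prediction over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose the best static predictor with contexts of length $k$, chosen with hindsight, has expected success rate at least $p$ on a sequence over an alphabet of size $\sigma$. We ask how long the sequence must be before an adaptive predictor, told $k$, $p$ and $q$, can guarantee an expected success rate above $q$, where $1/\sigma\le q<p$. Let $\kappa=p\ln(1/q)/(p\ln(p/q)-p+q)$. We show that as $p\to0$ the threshold length is $(1+o(1))\lfloor\kappa\rfloor\sigma^k/p$, uniformly in $\sigma$ and $k$, provided $\kappa$ tends to infinity or to a limit other than $2,3,4,\ldots$. For every length $n$ and all $\sigma$, $k$ and $p$, we also determine up to absolute constant factors how far the best guarantee falls below $p$. In particular, the minimax regret per element is $\Theta(\min\{1,\sqrt{\sigma^k/n}\})$, which closes the gap between Gagie's conditions $k\le\log_\sigma n-3-\epsilon$ and $k\ge\log_\sigma n$.

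**Keywords:** sequence prediction; alphabet size; minimax regret; thresholds

## 1. Introduction

It has been known since Hannan's work on repeated games in the 1950s [1] that, on any long enough sequence, a randomized predictor can do nearly as well as the best fixed guess. Feder, Merhav and Gutman [2] and Krishnan and Vitter [3] extended this to competition with finite-state predictors, the latter with prefetching in mind; see [4] for the general theory. Gagie [5] asked what "long enough" means when the alphabet is large. He defined the empirical predictability $P_k(S)$ of a sequence $S$ as the success rate of the best static predictor with contexts of length $k$. For length $n$ and alphabet size $\sigma$, he showed that an adaptive predictor can approach $P_k(S)$ when $k\le\log_\sigma n-3-\epsilon$ and cannot when $k\ge\log_\sigma n$. Besides leaving a factor of $\sigma^{3+\epsilon}$ undecided, these bounds concern only additive error, which says little when $P_k(S)$ is itself small. We therefore study the length needed to obtain a success rate above $q$ when the predictability is $p$. The answer involves the divergence

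$$D(p\|q)=p\ln(p/q)-p+q .$$

Several results in online learning already improve Gagie's upper bound. Gradient descent [6] has regret independent of $\sigma$ for gains of this kind [7,8], and running it in each context gives success rate $P_k(S)-O(\sqrt{\sigma^k/n})$. The same rate follows from Ashkezari and Ben-David's recent optimal bound for multiclass learning [9]. Thus length $O(\sigma^k/(p-q)^2)$ suffices. With multiplicative weights [10], any length above $\sigma^k\ln\sigma/D(p\|q)$ suffices; Joshi and Sinha [11] gave related data-dependent bounds for prefetching. Running multiplicative weights on the experts of Hanneke *et al.* [12] replaces $\ln\sigma$ by $\ln(en/\sigma^k)$, at the price of $\sigma^k$ extra mistakes. That turns out to give the right leading term when $q/p$ is constant and $p\to0$, but in general all three lengths can be too large by an unbounded factor at once. The standard lower bound for multiclass learning [13] lets the adversary choose each context freely, whereas here the contexts are dictated by the sequence. For binary sequences, Cesa-Bianchi and Lugosi [14] found the order of the regret against Markov predictors, and Ziv and Merhav [15] showed that one can compete with context trees exactly when they have sublinearly many contexts.

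In Section 2 we define $Q(p)$, the best expected success rate that can be guaranteed when the expected predictability is at least $p$. In Sections 3 and 4 we prove upper and lower bounds, which together give two results. First, suppose $1/\sigma\le q<p$ and $p\to0$. Theorems 1 and 3 show that the threshold for $Q(p)>q$ is

$$n=(1+o(1))\,\frac{\sigma^k}{p}\,\lfloor\kappa\rfloor,\qquad\text{where}\qquad \kappa=\frac{p\ln(1/q)}{D(p\|q)},$$

provided $\kappa$ tends to infinity or to a limit other than $2,3,4,\ldots$. When $q=p^{1+o(1)}$, the threshold is asymptotically $\sigma^k\ln(1/q)/D(p\|q)$, so $1/q$ takes the place of the alphabet size in the bound for multiplicative weights. When $q=p^{1+\beta}$ for a constant $\beta>0$ with $1/\beta$ not an integer, it is asymptotically $\lfloor1+1/\beta\rfloor\sigma^k/p$, a step function of $\beta$. If $\kappa$ tends to an integer $j\ge2$, we show only that the coefficient of $\sigma^k/p$ lies between $j-1$ and $j$. Second, Theorems 2 and 4 show that for all $n$, $\sigma$, $k$ and $1/\sigma\le p\le1$,

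$$p-Q(p)=\Theta\left(\min\left\{p-\frac1\sigma,\ \sqrt{\frac{\sigma^k\,p(1-p)\ln(2/p)}{n}}+\frac{\sigma^k}{n}\right\}\right)$$

with absolute constants. It follows that an adaptive predictor can approach $P_k(S)$ on all sequences if and only if $\sigma^k=o(n)$. As in [5], our predictors are given $k$; they are also tuned using $p$ and either $q$ or $n$.

## 2. Empirical Predictability

Fix $n\ge1$, $\sigma\ge2$ and $k\ge0$, and let

$$\rho=n/\sigma^k$$

be the average number of elements per context. We consider sequences $S=s[1-k\ldots n]$ over $\{0,\ldots,\sigma-1\}$. A predictor is shown the first $k$ elements and then guesses $s[1],\ldots,s[n]$ in turn, seeing each one after guessing it. It may be randomized, and we write $A(S)$ for the expected fraction of correct guesses made by a predictor $A$.

The context of position $i$ is $s[i-k\ldots i-1]$. For a $k$-tuple $\alpha$, let $S_\alpha$ be the subsequence of $s[1\ldots n]$ in context $\alpha$. Let $T_\alpha$ be its length and $G_\alpha$ the frequency of its most frequent element, with $G_\alpha=0$ if it is empty. Then

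$$P_k(S)=\frac1n\sum_{|\alpha|=k}G_\alpha .$$

For example, if $S=\mathsf{ABRACADABRA}$ and $k=1$, then $n=10$ and the nonempty subsequences are $\mathsf{BCDB}$, $\mathsf{RR}$, $\mathsf{AA}$, $\mathsf{A}$ and $\mathsf{A}$, so $P_1(S)=8/10$. Gagie counts the initial $k$ elements as correct guesses, which gives $(k+nP_k(S))/(n+k)$. We leave them out for static and adaptive predictors alike.

A *source* is an arbitrary distribution on sequences; a single sequence is a special case. For $1/\sigma\le p\le1$, define

$$Q(p)=\max_A\ \min_{\mathrm E[P_k(S)]\ge p}\mathrm E[A(S)],\qquad \Delta(p)=p-Q(p),$$

where the minimum is over sources. Call a pair $(p,q)$ *hard* if some source has $\mathrm E[P_k(S)]\ge p$ and $\mathrm E[A(S)]\le q$ for every $A$. There are finitely many sequences and deterministic predictors so, by the minimax theorem, $Q(p)$ is the least $q$ for which $(p,q)$ is hard. For the same reason, the minimax regret per element is

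$$\min_A\max_S\,\bigl(P_k(S)-A(S)\bigr)=\max_p\Delta(p). \tag{1}$$

Mixing sources shows that the hard pairs form a convex set, so $\Delta$ is concave. The pairs $(1/\sigma,1/\sigma)$ and $(1,1)$ are hard, and blind guessing has success rate $1/\sigma$. Hence $0\le\Delta(p)\le p-1/\sigma$. We will compare $\Delta(p)$ with

$$f(p)=\min\left\{p-\frac1\sigma,\ \sqrt{\frac{p(1-p)\ln(2/p)}{\rho}}+\frac1\rho\right\}.$$

We use the formula for $D$ with arbitrary positive arguments. For $y,z>0$,

$$D(y+z\|y)=z^2\int_0^1\frac{1-v}{y+vz}\,dv,\qquad D(y\|y+z)=z^2\int_0^1\frac{v}{y+vz}\,dv. \tag{2}$$

Consequently, for $0<q<p\le1$,

$$\frac{(p-q)^2}{2p}\le D(p\|q)\le\frac{(p-q)^2}{2q},\qquad D(q\|p)\le D(p\|q). \tag{3}$$

We write $L=\ln(1/q)$, so that $\kappa=pL/D(p\|q)$. Since $D(p\|q)<p\ln(p/q)$, we have $\kappa>1$. In the proofs, $o(1)$ denotes a quantity that tends to $0$ as $p\to0$ with $\epsilon$ fixed, uniformly in $n$, $\sigma$, $k$ and $q$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

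## 3. Upper Bound

Our predictor is mirror descent with a shifted entropy. The shift is borrowed from competitive analysis [16], and the potential argument is the standard one [4]. The threshold comes from choosing the shift according to the target success rate, and then using the fact that each $G_\alpha$ is an integer.

Fix $\eta,\mu>0$. For each context, the predictor $A$ keeps a nonnegative vector $w$, indexed by the alphabet and initially zero, whose entries sum to at most 1. In that context it guesses each element $b$ with probability $w_b$, and guesses arbitrarily with the remaining probability. When the true element $a$ is revealed, it sets $\tilde w_a=e^\eta(w_a+\mu)-\mu$ and $\tilde w_b=w_b$ for $b\ne a$. It then replaces $w$ by the vector $w'$ with

$$w'_b=\max\{0,\ c(\tilde w_b+\mu)-\mu\},$$

where $c$ is the largest number in $(0,1]$ for which $\sum_bw'_b\le1$. Thus either $c=1$ or $\sum_bw'_b=1$.

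Fix a context $\alpha$. Let $u$ be the indicator vector of a most frequent element $a^*$ of $S_\alpha$, and define

$$B(v)=\sum_bD(u_b+\mu\,\|\,v_b+\mu)\ge0 .$$

Its initial value is $B_0=D(1+\mu\|\mu)\le\ln(1+1/\mu)$. Expanding the definition gives, for every nonnegative $v$,

$$B(v)-B(w')=\sum_b(u_b-w'_b)\ln\frac{w'_b+\mu}{v_b+\mu}+\sum_bD(w'_b+\mu\,\|\,v_b+\mu). \tag{4}$$

When $v=\tilde w$, each logarithm is at least $\ln c$, with equality if $w'_b>0$. The first sum is then at least $(1-\sum_bw'_b)\ln c=0$. Therefore $B(w')\le B(\tilde w)$, and

$$B(w)-B(w')\ge B(w)-B(\tilde w)=\eta(u_a+\mu)-(e^\eta-1)(w_a+\mu).$$

Let $g_\alpha$ be the sum of the probabilities $w_a$ over the visits to $\alpha$, so that $\sum_\alpha g_\alpha\le nA(S)$. Summing the last inequality over those visits gives

$$\eta G_\alpha\le B_0+(e^\eta-1)g_\alpha+(e^\eta-1-\eta)\mu T_\alpha . \tag{5}$$

Now let $0<q<p$, and choose $\eta=\ln(p/q)$ and $\mu=\theta q$ with $0<\theta<1$. Then $\eta p-(e^\eta-1)q=D(p\|q)$ and $(e^\eta-1-\eta)\mu=\theta D(q\|p)$. Summing (5) over the contexts, dividing by $n$ and using (3), we obtain

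$$(e^\eta-1)(A(S)-q)\ge\eta(P_k(S)-p)+(1-\theta)D(p\|q)-B_0/\rho .$$

Taking expectations shows that

$$Q(p)>q\qquad\text{whenever}\qquad(1-\theta)\rho D(p\|q)>\ln\left(1+\frac1{\theta q}\right). \tag{6}$$

To derive the threshold, fix $0<\epsilon<1$, let $j=\lfloor(1+\epsilon)\kappa\rfloor$ and assume $\rho p\ge(1+\epsilon)j$. Let $p$ be small and take $\theta=1/L$, so that $B_0\le\ln(1+L/q)=(1+o(1))L$. If $\kappa\ge1/\epsilon$, then $j\ge\kappa$. Hence $\rho D(p\|q)\ge(1+\epsilon)L$, and (6) applies.

Suppose instead that $\kappa<1/\epsilon$. Since $D(p\|q)\le p\eta$, we have $\eta\ge L/\kappa>\epsilon L$, so $\eta\to\infty$. We also have $B_0/\eta\le(1+o(1))\kappa$. As $j+1>(1+\epsilon)\kappa$ and $\kappa>1$, it follows that $B_0/\eta\le j+1-\epsilon/2$ for small $p$. If the integer $G_\alpha$ exceeds $j$, then (5) gives

$$\frac\epsilon2(G_\alpha-j)\le G_\alpha-j-1+\frac\epsilon2\le G_\alpha-\frac{B_0}\eta\le\frac{p}{q\eta}(g_\alpha+\mu T_\alpha).$$

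The inequality between the outer expressions also holds when $G_\alpha\le j$. Summing it over all $\sigma^k$ contexts gives

$$\frac\epsilon2\left(P_k(S)-\frac j\rho\right)\le\frac p{q\eta}\bigl(A(S)+\mu\bigr).$$

By assumption, $p-j/\rho\ge\epsilon p/2$. Therefore every source with $\mathrm E[P_k(S)]\ge p$ has $\mathrm E[A(S)]\ge q(\epsilon^2\eta/4-1/L)$, which exceeds $q$ when $p$ is small.

**Theorem 1** *For every $0<\epsilon<1$ there is a $p_0>0$ such that the following holds for all $n$, $\sigma$ and $k$. If $1/\sigma\le q<p\le p_0$ and*

$$n\ge(1+\epsilon)\,\frac{\sigma^k}p\,\lfloor(1+\epsilon)\kappa\rfloor,$$

*then $Q(p)>q$. In particular, the predictor with $\eta=\ln(p/q)$ and $\mu=q/\ln(1/q)$ has $A(S)>q$ on every sequence with $P_k(S)\ge p$.*

We next bound $\Delta(p)$ for arbitrary $p$. Let $\delta=4\sqrt{p\ln(2/p)/\rho}$. If $\delta\ge p/2$, then $\Delta(p)\le p\le2\delta$. Otherwise take $q=p-\delta>p/2$ and $\theta=1/2$. By (3),

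$$\tfrac12\rho D(p\|q)\ge4\ln(2/p)>\ln(1+4/p),$$

so (6) gives $\Delta(p)\le\delta$. In both cases

$$\Delta(p)\le8\sqrt{p\ln(2/p)/\rho}. \tag{7}$$

For $p$ near 1 we need a better estimate, so take $\mu=1$ and $\eta\le1$. Changing $v$ from $\tilde w$ to $w$ in (4) adds $\eta(u_a-w'_a)$ to the first sum. Hence $B(w)-B(w')\ge\eta(u_a-w'_a)$ and, since $B_0\le1$,

$$G_\alpha-g_\alpha\le\frac1\eta+\sum_{\text{visits to }\alpha}(w'_a-w_a).$$

An update raises $w_a$ by at most $2(e^\eta-1)\le4\eta$, raises no other entry, and does not lower the sum of the entries. It therefore lowers each other entry by at most $4\eta$.

The visits with $a\ne a^*$ contribute at most $4\eta(T_\alpha-G_\alpha)$ to the sum above. The visits with $a=a^*$ contribute the final value of $w_{a^*}$ plus its total decrease during the other visits, which is at most $1+4\eta(T_\alpha-G_\alpha)$. Summing over the contexts gives

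$$A(S)\ge P_k(S)-8\eta(1-P_k(S))-\frac2{\eta\rho}.$$

The right-hand side is affine and increasing in $P_k(S)$, so choosing $\eta=(1+\rho(1-p))^{-1/2}$ yields

$$\Delta(p)\le10\sqrt{(1-p)/\rho}+2/\rho. \tag{8}$$

We use (7) for $p\le1/2$ and (8) for $p>1/2$, together with $\Delta(p)\le p-1/\sigma$.

**Theorem 2** *For all $n\ge1$, $\sigma\ge2$, $k\ge0$ and $1/\sigma\le p\le1$, we have $\Delta(p)=O(f(p))$.*

## 4. Lower Bound

Gagie's lower bound uses uniformly random sequences, on which every predictor has success rate $1/\sigma$. To match Theorem 1 we need only about $1/q$ elements to be possible at each step. Without contexts, one can draw from a subalphabet of size $m$ and count balls in bins, as is done for caching in [17]. With contexts, that would reach only $m^k$ of the $\sigma^k$ tuples. We instead interleave $k$ random walks on a generalized De Bruijn graph [18]; walks of this type were studied by Chung, Diaconis and Graham [19].

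For $2\le m\le\sigma$, the source $\mathcal S_m$ chooses the first $k$ elements independently and uniformly, and then sets

$$s[i]=(m\,s[i-k]+\xi_i)\bmod\sigma,$$

where the $\xi_i$ are independent and uniform on $\{0,\ldots,m-1\}$. If $k=0$, it sets $s[i]=\xi_i$. Given the past, $s[i]$ is uniform on $m$ distinct elements determined by its context. Thus no predictor has expected success rate above $1/m$, and $G_\alpha\ge T_\alpha/m$ always. Write

$$\delta_m=\mathrm E[P_k(S)]-\frac1m=\frac1n\sum_\alpha\mathrm E\left[G_\alpha-\frac{T_\alpha}m\right].$$

We first show that, for every context $\alpha$,

$$\mathrm E[T_\alpha]=\rho,\qquad\mathrm{Var}(T_\alpha)\le8\rho. \tag{9}$$

This is trivial for $k=0$. For $k\ge1$, the positions in the different residue classes modulo $k$ form independent copies of the chain $x\mapsto(mx+\xi)\bmod\sigma$. If $x$ is uniform, then $mx+\xi$ is uniform on $\{0,\ldots,m\sigma-1\}$. Hence the context of every position is uniform, which gives the mean.

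After $h$ steps from $x$, the chain is at $(m^hx+U)\bmod\sigma$ with $U$ uniform on $\{0,\ldots,m^h-1\}$. Each value therefore has probability at most $\pi_h=\lceil m^h/\sigma\rceil/m^h$. These numbers are nonincreasing in $h$, with $\pi_1=1/m\le1/2$ and $1/\sigma\le\pi_h\le1/\sigma+2^{-h}$.

Given that position $i$ has context $\alpha$, consider the probability that position $i+\ell$ does too. If $1\le\ell<k$, then $\ell$ of the chains have taken one step each, so the probability is at most $2^{-\ell}$. If $hk\le\ell<(h+1)k$ with $h\ge1$, then every chain has taken at least $h$ steps, so it is at most

$$\pi_h^k\le\sigma^{-k}+k\pi_h^{k-1}(\pi_h-1/\sigma)\le\sigma^{-k}+k2^{1-k}2^{-h}.$$

The amounts by which these probabilities exceed $\sigma^{-k}$ thus sum to at most $1+k^22^{1-k}\le13/4$. Expanding the variance into covariances gives $\mathrm{Var}(T_\alpha)\le\rho+2\rho\cdot13/4$, which proves (9).

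By Cauchy–Schwarz, $\Pr[T_\alpha\ge1]\ge\rho^2/(\rho^2+8\rho)$, so $\mathrm E[P_k(S)]\ge1/(\rho+8)$. Taking $m=\sigma$ shows that

$$(p,1/\sigma)\text{ is hard whenever }\rho\le1/p-8. \tag{10}$$

For longer sequences we must allow for the dependence between $T_\alpha$ and the contents of $S_\alpha$. Given integers $t\ge1$ and $y>t/m$, let $\mathcal E_\alpha$ be the event that $T_\alpha\ge t$ and some element occurs at least $y$ times among the first $t$ elements of $S_\alpha$. Whether position $i$ has context $\alpha$ is decided before $\xi_i$ is drawn. The values $\xi_i$ at successive visits to $\alpha$, extended by fresh draws after the sequence ends, are therefore independent and uniform. If $M$ is the largest frequency in $t$ independent uniform draws from $m$ values, then

$$\Pr[\mathcal E_\alpha]\ge\Pr[M\ge y]-\Pr[T_\alpha<t]. \tag{11}$$

If $\mathcal E_\alpha$ occurs, then this is known just after the $t$th visit, as is an element $b$ witnessing it. From then on, the frequency of $b$ in context $\alpha$ minus $1/m$ times the number of visits is a martingale, starting from at least $y-t/m$. Since $G_\alpha-T_\alpha/m\ge0$ when $\mathcal E_\alpha$ fails,

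$$\mathrm E[G_\alpha-T_\alpha/m]\ge(y-t/m)\Pr[\mathcal E_\alpha]. \tag{12}$$

Now fix $0<\epsilon<1$, let $1/\sigma\le q<p$ with $p$ small, and assume

$$\rho p\le(1-\epsilon)j,\qquad\text{where}\quad j=\max\{1,\lfloor(1-\epsilon)\kappa\rfloor\}.$$

We will show that $(p,q)$ is hard. By (10) we may assume $\rho p>1-8p$. For small $p$ this forces $j\ge2$, and hence $j\le(1-\epsilon)\kappa$. It also gives $\rho p\ge1/2$ and $\rho\to\infty$. Let $m$ be either $\lfloor1/q\rfloor$ or $\lceil1/q\rceil$, both of which lie between $2$ and $\sigma$, and set

$$t=\lceil\rho-\rho^{2/3}\rceil,\qquad\lambda=t/m,\qquad z=(1+\epsilon/2)\rho(p-q),\qquad y=\lceil\lambda+z\rceil .$$

By (9) and Chebyshev's inequality, $\Pr[T_\alpha<t]\le8\rho^{-1/3}=o(1)$. Since $\lambda=(1+o(1))\rho q$, we have $\lambda+z\le(1+\epsilon/2)\rho p\le j$. Writing $\eta=\ln(p/q)$ again, we obtain

$$y\le j,\qquad y\le4\rho p,\qquad\ln(y/\lambda)\le\eta+2 .$$

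We claim that

$$D(y\|\lambda)\le(1-\epsilon+o(1))L. \tag{13}$$

Suppose first that $\eta\le\sqrt L$. The derivative of $D(x\|\lambda)$ in $x$ is $\ln(x/\lambda)$, so rounding $\lambda+z$ up to $y$ adds at most $\eta+2=o(L)$. By (2),

$$D(\lambda+z\|\lambda)\le(1+o(1))(1+\epsilon/2)^2\rho D(p\|q).$$

Here $\rho D(p\|q)=\rho pL/\kappa\le(1-\epsilon)^2L$ and $(1+\epsilon/2)^2(1-\epsilon)\le1$, so (13) holds. Suppose next that $\eta>\sqrt L$. Since $D(p\|q)\ge p(\eta-1)$, we have $\kappa\le L/(\eta-1)$. Hence

$$D(y\|\lambda)\le y\ln(y/\lambda)\le(1-\epsilon)\kappa(\eta+2)\le(1-\epsilon)\frac{\eta+2}{\eta-1}L,$$

and (13) holds again.

To estimate $M$, let $Y$ be binomial with parameters $t$ and $1/m$, let $\Phi$ be the standard normal distribution function, and let

$$K(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$

The inequality of Alfers and Dinges, in the form proved by Zubkov and Serov [20], states that

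$$\Pr[Y\ge y]\ge1-\Phi\left(\sqrt{2tK(y/t,1/m)}\right)$$

for every integer $y$ with $t/m<y<t$. For $0<b<a<1$ we have

$$K(a,b)=\int_b^a\frac{a-x}{x(1-x)}\,dx\le\frac{D(a\|b)}{1-a}.$$

Since $y/t=O(p)$, it follows from (13) that $tK(y/t,1/m)\le(1-\epsilon+o(1))L$. As $-\ln(1-\Phi(x))\sim x^2/2$ for $x\to\infty$, we get $\Pr[Y\ge y]\ge q^{1-\epsilon/2}$ for small $p$.

Mallows [21] proved that the probability that all the counts in a multinomial distribution are below given bounds is at most the product of the individual probabilities. Therefore

$$\Pr[M<y]\le(1-q^{1-\epsilon/2})^m=o(1),$$

and (11) gives $\Pr[\mathcal E_\alpha]=1-o(1)$ for every $\alpha$. By (12), $\delta_m\ge(1-o(1))z/\rho\ge p-q$. Thus $(1/m+p-q,\,1/m)$ is hard for both choices of $m$. The pair $(p,q)$ is a convex combination of these two pairs, so it is hard too.

If also $q\le(1-\epsilon)p$, we can pass from sources to single sequences. Take $m=\lceil1/q\rceil$, and note that now $y\ge\lambda+z\ge(1+\epsilon^2/4)\rho p$ for small $p$. By Markov's inequality, with probability $1-o(1)$ the event $\mathcal E_\alpha$ occurs for at least a fraction $1/(1+\epsilon^2/4)$ of the contexts, and then $P_k(S)\ge p$. Conditioned on this, every predictor has expected success rate at most $(1+o(1))q$.

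**Theorem 3** *For every $0<\epsilon<1$ there is a $p_0>0$ such that the following holds for all $n$, $\sigma$ and $k$. If $1/\sigma\le q<p\le p_0$ and*

$$n\le(1-\epsilon)\,\frac{\sigma^k}p\,\max\{1,\lfloor(1-\epsilon)\kappa\rfloor\},$$

*then $Q(p)\le q$. If in addition $q\le(1-\epsilon)p$, then for every predictor $A$ there is a sequence $S$ with $P_k(S)\ge p$ and $A(S)\le(1+\epsilon)q$.*

It remains to match Theorem 2, which we do in three ranges of $p$. Let $p_0\le1/2$ be a constant given by Theorem 3 for $\epsilon=1/2$. Since $\min\{p,1/\rho\}\le\sqrt{p/\rho}$, we always have

$$f(p)=O\left(\min\left\{p-1/\sigma,\ \sqrt{p\ln(2/p)/\rho}\right\}\right). \tag{14}$$

There is nothing to prove when $p=1/\sigma$, so assume $p>1/\sigma$.

Suppose first that $p\le p_0$. Since $\max\{1,\lfloor\kappa/2\rfloor\}\ge\kappa/4$, Theorem 3 applies whenever $1/\sigma\le q<p$ and $\rho D(p\|q)\le L/8$. Take $q=p-\delta$, where

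$$\delta=\min\left\{\frac{p-1/\sigma}2,\ \sqrt{\frac{p\ln(1/p)}{8\rho}}\right\}.$$

Then $q\ge\max\{1/\sigma,p/2\}$, and (3) gives $\rho D(p\|q)\le\rho\delta^2/p\le L/8$. Hence $\Delta(p)\ge\delta$, which is $\Omega(f(p))$ by (14).

For larger $p$ we need an estimate of $\delta_m$ when $m$ is bounded. Fix $\alpha$, and let $Z$ be the number of visits to $\alpha$ at which $\xi_i=0$, minus $T_\alpha/m$. This is the final value of a martingale started at 0, with $\mathrm E[Z^2]=\rho(m-1)/m^2$, whose squared increments have sum $V\le T_\alpha$. Burkholder's inequality [22] states that $\mathrm E[Z^4]=O(\mathrm E[V^2])$, which is $O(\rho^2+8\rho)$ by (9). Since $G_\alpha-T_\alpha/m\ge\max\{Z,0\}$ and $\mathrm E[Z]=0$, Hölder's inequality gives

$$\mathrm E\left[G_\alpha-\frac{T_\alpha}m\right]\ge\frac{\mathrm E|Z|}2\ge\frac{\mathrm E[Z^2]^{3/2}}{2\,\mathrm E[Z^4]^{1/2}} .$$

Summing over the contexts, we obtain

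$$\delta_m=\Omega\left(m^{-3/2}(\rho+8)^{-1/2}\right). \tag{15}$$

Suppose next that $p_0<p\le3/4$. Take $m=\min\{\sigma,\lceil2/p_0\rceil\}$, so that $m=O(1)$ and $p-1/m\ge(p-1/\sigma)/2$. Let $\delta=\min\{\delta_m,\,p-1/m\}$. The pair $(1/m+\delta,1/m)$ is hard, so $\Delta(1/m+\delta)\ge\delta$. Since $1/m+\delta\le p$, concavity and $\Delta(1)\ge0$ give $\Delta(p)\ge(1-p)\delta\ge\delta/4$. This is $\Omega(f(p))$ by (14) and (15).

Finally, suppose $p>3/4$. Concavity and $\Delta(1/2)\ge0$ give

$$\Delta(p)\ge\Delta(p')/2\qquad\text{for }p\le p'\le1. \tag{16}$$

To *pad* a sequence will mean to extend it by repeatedly appending an element that is most frequent so far in the current context, or any element if the context is new. Each appended element raises $\sum_\alpha G_\alpha$ by 1. We claim that

$$\Delta(1)\ge\tfrac1{32}\min\{1,1/\rho\}. \tag{17}$$

Let $d=\sigma^k$. If $d\le8$, choose $s[1]$ uniformly and pad. Then $P_k(S)=1$ and every predictor makes at least half a mistake in expectation, so $\Delta(1)\ge1/(2n)\ge1/(16\rho)$.

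If $d>8$, then $k\ge1$ and $d\ge4k$, and we adapt a counting argument that Gagie [23] used for compression. There are $(\sigma!)^{d/\sigma}/d$ De Bruijn cycles of order $k$ [24]. Choose one uniformly, and read it periodically from a uniform starting point. This gives a stationary source with $P_k(S)=1$. Using $\sigma!\ge\sigma^{\sigma/2}$, the entropy of $s[1\ldots d]$ given the initial $k$ elements is

$$\frac d\sigma\log_2(\sigma!)-k\log_2\sigma\ge\frac d4\log_2\sigma .$$

By stationarity, the entropy of $s[i]$ given all the earlier elements is nonincreasing in $i$. Its average over the first $\min\{n,d\}$ positions is therefore at least $\frac14\log_2\sigma$. Let $r$ be a predictor's average error probability at those positions, and let $H$ be the binary entropy function in bits. Fano's inequality and the concavity of $H$ give $H(r)+r\log_2\sigma\ge\frac14\log_2\sigma$. Hence $H(r)+r\ge1/4$, so $r\ge1/32$, which proves (17).

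If $(1-p)\rho\le1$, then $f(p)=O(\min\{1,1/\rho\})$, and (16) and (17) suffice. Otherwise $f(p)=O(\sqrt{(1-p)/\rho})$ and $n'=\lfloor(1-p)n\rfloor\ge\sigma^k$. Run $\mathcal S_2$ for $n'$ steps and pad to length $n$. The resulting source has expected predictability $p'\ge(n-n')/n\ge p$. By (15), applied with length $n'$, the expectation of $\sum_\alpha G_\alpha$ after those steps exceeds every predictor's expected number of correct guesses by $\Omega(\sqrt{n'\sigma^k})$. Padding cannot reduce this lead. Thus $\Delta(p')=\Omega(\sqrt{(1-p)/\rho})$, and (16) gives $\Delta(p)=\Omega(f(p))$.

This covers every $p$. By (14) and the value of $f(3/4)$, we also have $\max_pf(p)=\Theta(\min\{1,\rho^{-1/2}\})$. Combining these bounds with Theorem 2 and (1) gives our last result.

**Theorem 4** *For all $n\ge1$, $\sigma\ge2$, $k\ge0$ and $1/\sigma\le p\le1$,*

$$p-Q(p)=\Theta\left(\min\left\{p-\frac1\sigma,\ \sqrt{\frac{\sigma^k\,p(1-p)\ln(2/p)}n}+\frac{\sigma^k}n\right\}\right)$$

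*and*

$$\min_A\max_S\,\bigl(P_k(S)-A(S)\bigr)=\Theta\left(\min\left\{1,\sqrt{\sigma^k/n}\right\}\right),$$

*with absolute constants. In particular, however $\sigma$ and $k$ vary with $n$, the minimax regret per element tends to $0$ as $n\to\infty$ if and only if $\sigma^k/n\to0$.*
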